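# Current-State Differential Privacy for Nonlinear Diffusive Systems: Secret Delays and the De Giorgi–Nash Exponent

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how accurately a nonlinear stochastic system can be reported, over an infinite horizon, while its current state remains differentially private. The closed loop is a given stationary diffusion that satisfies a Harnack inequality and a Gaussian displacement bound. Accuracy is the worst-case root-mean-square error. One mechanism is nearly optimal for every such system: draw a single secret delay and publish the delayed trajectory. If any causal mechanism is $(\epsilon,\delta)$-private with error at most $r$, where $r\ge1$ and $\epsilon+\delta$ is small, then a secret delay is purely $O(\epsilon+\delta)$-private with error $O(r\log\frac1{\epsilon+\delta})$.**

**We then determine the minimax error exponent of divergence-form diffusions in $\mathbb R^n$ with ellipticity ratio $\Lambda$. The error is $\epsilon^{-1/\alpha+o(1)}$, where $\alpha$ is the optimal Hölder exponent in the De Giorgi–Nash theorem. In the plane, it is of exact order $\epsilon^{-\sqrt\Lambda}$, against $\epsilon^{-1}$ for a static release. For $\Lambda>1$, restoring the static rate in the plane with isotropic white input noise takes an intensity of order $\log(1/\epsilon)$.**

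## I. Introduction

A vehicle or a mobile sensor that reports its position often needs to hide only where it is now. Koufogiannis and Pappas [1] expressed this requirement through differential privacy [2]: at each time, the entire published record must be nearly equally likely under adjacent values of the current state. Since the protected quantity keeps changing, the privacy budget need not run out.

For a scalar linear system, [1] combines input and output noise to match the error of a single Laplace release at all times. For general linear systems, it gives a finite-horizon Gaussian mechanism. Nonlinear systems are left open. So is a more basic question: is the static error $O(1/\epsilon)$ attainable by the sensor alone, or must the state be perturbed?

Other work on dynamical systems protects a whole signal, through private filters [3] or nonlinear observers [4]. Location privacy under Markov mobility is studied in [5], and [6] computes how the leakage of repeated releases accumulates under temporal correlations. Closest to our mechanism is age-dependent privacy [7], which uses stale data to protect current data and bounds the leakage through the time-reversed chain. The idea of delaying data comes from there, although the analyses in [6], [7] concern specified families of mechanisms. Random redaction windows protect the initial state of a Markov chain in [8], and random all-pass filters privatize time series in [9]. For a single release, diffusion mechanisms are analyzed in [10] and related to dimension-free Harnack inequalities in [11]. Polynomial gaps between static and continual release are known for streams of individual records [12]. To our knowledge, the optimal accuracy of current-state privacy has not been characterized for nonlinear diffusions.

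We give such a characterization for stationary diffusions that satisfy Assumption 1 below. There are three contributions.

- *A universal mechanism.* A secret random delay competes with every causal mechanism, at all pairs of adjacent states simultaneously. It loses a constant factor in privacy and a logarithmic factor in error. Its guarantee is pure even when the competitor's is approximate.
- *A criterion for each system.* For regular rates, including all power laws, the logarithm disappears. A rate is achievable exactly when the transition kernel of the system has the corresponding modulus of continuity.
- *The minimax exponent.* For uniformly elliptic divergence-form systems, the error exponent is the reciprocal of the De Giorgi–Nash exponent. Thus the static rate, which persists in one dimension, fails by an arbitrarily large power in two.

The lower bounds do not come from composing many reports. They use one report, which can reveal more about a later state than it did about the state at the time of its release.

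Section II formulates the problem. Section III-A treats general diffusive systems, and Section III-B computes the exponents and the effect of input noise. Section IV discusses limitations. All proofs are in the Appendix.

## II. Problem Formulation

Subsection II-A describes the systems, Subsection II-B recalls the privacy notion, and Subsection II-C states the design problem.

### A. Diffusive Private Data

The state $(x_t)_{t\in\mathbb R}$ evolves in a complete separable metric space $(\mathcal X,d)$. We fix the controller, including any noise that it injects, and assume that the closed loop is Markov and stationary under an invariant measure $m$. This measure may be infinite, like the flat prior implicit in the likelihoods of [1].

Conditioning on the current state means running the system backward. Given $x_t=x$, we assume that $X_s=x_{t-s}$, $s\ge0$, is a continuous strong Markov process started at $x$, with law $\mathbb P_x$. Its transition kernels $P_s$ have jointly continuous densities $p_s(x,z)$ with respect to $m$, which satisfy the Chapman–Kolmogorov equation. Reversibility is not required.

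**Assumption 1.** *There is a constant $H\ge1$ such that, for all states $v,v',z$ and all $s,t,\rho>0$,*

$$p_s(v,z)\le H\,p_{s+t}(v',z)\quad\text{whenever } d(v,v')^2\le t\le s, \tag{1}$$

$$\mathbb P_v\Big(\sup_{s\le t}d(v,X_s)\ge\rho\Big)\le H e^{-\rho^2/(Ht)}. \tag{2}$$

Condition (1) is a parabolic Harnack inequality. It compares likelihoods only at different times and up to a possibly large constant, so it is not itself a privacy guarantee. Assumption 1 is classical for the following systems [13]–[16]:

- uniformly elliptic divergence-form diffusions in $\mathbb R^n$;
- reversible diffusions with volume doubling and a Poincaré inequality, in their intrinsic metric, such as reflected Brownian motion in a convex domain;
- diffusions with any smooth drift and smooth nondegenerate noise on a closed connected manifold.

### B. Differential Privacy

A *causal mechanism* $\mathcal G$ publishes reports

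$$\hat y_t=\mathcal G_t\big((x_s)_{s\le t},\xi\big)\in\mathcal X,\qquad t=1,2,\dots,$$

where the maps $\mathcal G_t$ are measurable and $\xi$ is private randomness, independent of the system. The mechanism may know the model and have unlimited memory. Let $Q_t^x$ be the law of $(\hat y_1,\dots,\hat y_t)$ given $x_t=x$. Fix a symmetric adjacency relation $\mathcal A\subseteq\{(x,x'):d(x,x')\le1\}$.

**Definition 1** (Current-state privacy [1])**.** *The mechanism $\mathcal G$ is $(\epsilon,\delta)$-private if*

$$Q_t^x(\mathcal S)\le e^\epsilon Q_t^{x'}(\mathcal S)+\delta$$

*for all $t\ge1$, all measurable $\mathcal S$, and all $(x,x')\in\mathcal A$. It is (purely) $\epsilon$-private if this holds with $\delta=0$.*

We also measure leakage at a single pair. Write $\|\cdot\|$ for total variation distance, with values in $[0,1]$, and set

$$\delta_{\mathcal G}(x,x')=\sup_t\|Q_t^x-Q_t^{x'}\|.$$

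Let $\epsilon_{\mathcal G}(x,x')$ be the least $\epsilon$ such that $e^{-\epsilon}Q_t^{x'}\le Q_t^x\le e^\epsilon Q_t^{x'}$ for all $t$. Then $\delta_{\mathcal G}\le\epsilon_{\mathcal G}$. On adjacent pairs, an $(\epsilon,\delta)$-private mechanism has

$$\delta_{\mathcal G}\le1-e^{-\epsilon}+\delta\le\epsilon+\delta.$$

### C. Accurate Reports of a Private State

The error of a mechanism is

$$\operatorname{err}(\mathcal G)=\sup_{t,x}\ \mathbb E\big[d(\hat y_t,x_t)^2\mid x_t=x\big]^{1/2}.$$

**Problem 1.** *Given the system and a privacy level, find the least error of a causal mechanism that satisfies Definition 1.*

The static benchmark in $\mathbb R^n$ is a single release with noise density proportional to $e^{-\epsilon|v|}$. Its error is $\sqrt{n(n+1)}/\epsilon$.

## III. Nonlinear Systems with Private State

Subsection III-A solves Problem 1 up to a logarithmic factor in error and a constant factor in privacy, under Assumption 1 and for $\delta\le\epsilon$. Subsection III-B evaluates the answer for uniformly elliptic systems.

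### A. Diffusive Systems under a Secret Delay

For a scale $R>0$, the *secret delay* $\mathcal D_R$ operates as follows.

- At initialization, draw one exponential variable $Z$ of mean one, and set $\tau=10R^2(1+Z)$.
- At every time $t$, publish $\hat y_t=x_{t-\tau}$. The value of $\tau$ is never published or redrawn.

The sensor only needs a record of the trajectory. If no record exists before time $0$, it can simulate the reversed process from $x_0$, which gives the same joint law.

**Theorem 2.** *Under Assumption 1, $\operatorname{err}(\mathcal D_R)\le5HR$. Moreover, there are $C,c>0$, depending only on $H$, with the following property. If $1\le r\le R$ and $\mathcal G$ is any causal mechanism with $\operatorname{err}(\mathcal G)\le r$, then*

$$\epsilon_{\mathcal D_R}(x,x')\le C\big(\delta_{\mathcal G}(x,x')+e^{-cR/r}\big)\quad\text{whenever } d(x,x')\le R. \tag{3}$$

*In particular, if $\mathcal G$ is $(\epsilon,\delta)$-private with $0<\epsilon+\delta\le\frac12$, then a secret delay is purely $O(\epsilon+\delta)$-private with error $O(r\log\frac1{\epsilon+\delta})$.*

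The budget is not depleted because the delayed record is itself a trajectory of the system, whatever the value of $\tau$. Given the newest report, the older ones carry no information about $\tau$ or $x_t$. Randomizing the delay supplies the exponential tails that pure privacy needs, just as Brownian motion at an exponential time has a Laplace law.

The optimum can be expressed through the dynamics alone. Define

$$\theta_s(x,x')=\|P_s(x,\cdot)-P_s(x',\cdot)\|,\qquad \Theta(s)=\sup_{(x,x')\in\mathcal A}\theta_s(x,x').$$

Both are nonincreasing in $s$. Call $\psi:[1,\infty)\to(0,1]$ a *regular rate* if it is nonincreasing, $\psi(1)=1$, and $\psi(r)\le\kappa\,\psi(2r)$ for some constant $\kappa$.

**Theorem 3.** *Under Assumption 1, the following statements are equivalent for a regular rate $\psi$.*

- *(a) For each $r\ge1$, some causal mechanism with error $O(r)$ is $(0,O(\psi(r)))$-private.*
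- *(b) $\Theta(r^2)=O(\psi(r))$ for $r\ge1$.*
- *(c) For each $r\ge1$, the secret delay $\mathcal D_r$ is purely $O(\psi(r))$-private.*

*In each implication, the constants depend only on $H$, $\kappa$, and those of the hypothesis.*

Taking $\psi(r)=1/r$, the sensor alone attains error $O(1/\epsilon)$ at all small $\epsilon$ if and only if $\Theta(s)=O(s^{-1/2})$. This is a gradient estimate for the transition kernel.

Without the scale-invariant Assumption 1, the same argument still identifies the least leakage compatible with bounded error.

**Proposition 4.** *In place of Assumption 1, suppose that $\sup_x\mathbb E_x\,d(x,X_s)^2<\infty$ for every $s$. Suppose also that, for every $\rho$, there are an integer $T\ge1$ and a constant $H_\rho$ with $p_T(y,\cdot)\le H_\rho\,p_{2T}(z,\cdot)$ whenever $d(y,z)\le\rho$. Then, for every pair of states,*

$$\inf_{\operatorname{err}(\mathcal G)<\infty}\delta_{\mathcal G}(x,x')=\lim_{s\to\infty}\theta_s(x,x').$$

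### B. Uniformly Elliptic Systems

Let $\mathcal E(n,\Lambda)$ be the set of smooth symmetric matrix fields $a$ on $\mathbb R^n$ that have bounded derivatives and satisfy $I\preceq a\preceq\Lambda I$. Consider the plant

$$dx_t=(\operatorname{div}a)(x_t)\,dt+\sqrt{2a(x_t)}\,dW_t. \tag{4}$$

Its generator is $L=\operatorname{div}(a\nabla)$, and it is reversible under Lebesgue measure, which we take as $m$. As in [1], states are adjacent when $|x-x'|\le1$. The minimax error is

$$E^*(\epsilon,\delta)=\sup_{a\in\mathcal E(n,\Lambda)}\inf\{\operatorname{err}(\mathcal G):\mathcal G\text{ is }(\epsilon,\delta)\text{-private for }a\}.$$

Write $B_R$ for the closed ball of radius $R$ about the origin. For $R\ge1$, let $\omega(R)$ be the least constant such that

$$\operatorname{osc}_{B_1}h\le\omega(R)\operatorname{osc}_{B_R}h$$

for every $a\in\mathcal E(n,\Lambda)$ and every continuous $h$ with $Lh=0$ inside $B_R$. Scaling gives $\omega(RR')\le\omega(R)\omega(R')$, and linear functions give $\omega(R)\ge1/R$. By Fekete's lemma,

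$$\alpha:=-\lim_{R\to\infty}\frac{\ln\omega(R)}{\ln R}\quad\text{exists, and}\quad\omega(R)\ge R^{-\alpha}. \tag{5}$$

The De Giorgi–Nash theorem [17] says that $\alpha>0$. Thus $\alpha=\alpha(n,\Lambda)\in(0,1]$ is the optimal Hölder exponent in that theorem.

**Theorem 5.** *Fix $n$ and $\Lambda$, and let $0\le\delta\le\epsilon$.*

- *(i) As $\epsilon\to0$, $\ E^*(\epsilon,\delta)=\epsilon^{-1/\alpha(n,\Lambda)+o(1)}$.*
- *(ii) If $n=2$, there are $c,C,\epsilon_0>0$, depending only on $\Lambda$, such that*
$$c\,\epsilon^{-\sqrt\Lambda}\le E^*(\epsilon,\delta)\le C\,\epsilon^{-\sqrt\Lambda}\qquad(0<\epsilon\le\epsilon_0).$$

*The upper bounds are attained, with $\delta=0$, by secret delays that do not depend on $a$. The lower bound in (ii) holds for one explicit plant, independent of $\epsilon$.*

The answer changes sharply with the dimension.

- For $n=1$, solutions satisfy $h'=\text{const}/a$. Hence $\omega(R)\le\Lambda/R$, and the proof gives the static rate $O(1/\epsilon)$.
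- For $n=2$, a diffusivity that varies by a factor of four can already square the error.
- For $n\ge3$, the Harnack inequality of Bombieri and Giusti [18] and the examples of Guerra [19] give $1/\alpha=\exp(\Theta(\sqrt\Lambda))$ as $\Lambda\to\infty$. Those examples have measurable coefficients, but they apply because uniform Hölder estimates pass to limits of mollified coefficients.

Finally, consider the remedy proposed in [1], which is to perturb the state. Let the controller add independent noise $\sqrt{2q}\,dW'_t$ to (4). Let $E_q^*$ be the resulting minimax error over plants $a\in\mathcal E(2,\Lambda)$.

**Corollary 6.** *Let $n=2$, $0\le\delta\le\epsilon\le\epsilon_0$, and $0\le q\le1/\epsilon$. With $\epsilon_0$ and all constants depending only on $\Lambda$,*

$$E_q^*(\epsilon,\delta)\asymp\epsilon^{-\sqrt{(\Lambda+q)/(1+q)}}.$$

*For $\Lambda>1$ and $q$ in this range, the error is $O(1/\epsilon)$ if and only if $1+q$ is at least of order $\log(1/\epsilon)$.*

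Each increase of $q$ improves the exponent, but no fixed intensity recovers the static rate when $\Lambda>1$.

## IV. Discussion and Future Work

Under Assumption 1, sensor design essentially reduces to choosing the scale of one delay. The achievable accuracy is then set by the regularity of the closed-loop kernel, and input noise helps by improving that regularity.

The results have several limits. Privacy is relative to the invariant prior, and past states are not protected. The pure guarantee needs $\tau$ to stay secret, and side information about the trajectory could expose it. If $\tau$ itself is disclosed, the total variation leakage is $\theta_\tau\le\theta_{R^2}$, so our bounds survive as $(0,\delta)$ guarantees. The constants deteriorate when drift dominates noise, and Assumption 1 excludes exponentially stable or unstable linear plants on $\mathbb R^n$. The lower bounds cover all causal sensors for a given Markov closed loop, but not controllers that use the sensor's private randomness.

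We do not know whether the logarithm in Theorem 2 can be removed for irregular rates. Joint optimization of the sensor and a state-dependent controller also remains open.

## Appendix

We first prove three lemmas. A pair $x,x'$ is fixed, and $\theta_s=\theta_s(x,x')$. Assumption 1 is in force except in the proof of Proposition 4. The constants $c,C$ may change between lines.

The first lemma shows that an accurate mechanism leaks nearly as much as an exact observation of the distant past.

**Lemma 7.** *Let $r\ge1$ and $\operatorname{err}(\mathcal G)\le r$. For every integer $s\ge0$ and real $S\ge0$,*

$$\theta_{s+S}\le2\delta_{\mathcal G}(x,x')+2e^{-S/(20Hr^2)}\,\theta_s. \tag{6}$$

*Proof.* Write $\delta=\delta_{\mathcal G}(x,x')$. Let $\nu=P_s(x,\cdot)-P_s(x',\cdot)$, with Jordan decomposition $\nu^+-\nu^-$. Each part has mass $\theta_s$.

Let $M(z,\cdot)$ be the law of $\hat y_1$ given $x_1=z$. By causality and the Markov property of the reversed process, the law of $\hat y_1$ given $x_{1+s}=v$ is $\int P_s(v,dz)M(z,\cdot)$. The report $\hat y_1$ belongs to the record at time $1+s$. Therefore

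$$\int M\varphi\,d\nu\le\delta\quad\text{for every measurable }\varphi:\mathcal X\to[0,1].$$

Set $\rho=2r$ and $T=\lceil4r^2\rceil\le5r^2$. Choose a set $A$ with $(\nu P_{2T})(A)=\theta_{s+2T}$, and let $u=P_{2T}\mathbf 1_A$ and $\varphi=P_T\mathbf 1_A$. Then

$$\int(1-u)\,d\nu^++\int u\,d\nu^-=\theta_s-\theta_{s+2T}.$$

If $d(y,z)\le\rho$, condition (1) gives $p_T(y,\cdot)\le Hp_{2T}(z,\cdot)$. Integrating over $A$ and over its complement yields

$$\varphi(y)\le Hu(z),\qquad 1-\varphi(y)\le H(1-u(z)).$$

By Chebyshev's inequality, $M(z,\{y:d(y,z)>\rho\})\le r^2/\rho^2$. Hence

$$M\varphi\le Hu+r^2/\rho^2,\qquad 1-M\varphi\le H(1-u)+r^2/\rho^2.$$

It follows that

$$\begin{aligned}\delta&\ge\theta_s-\int(1-M\varphi)\,d\nu^+-\int M\varphi\,d\nu^-\\&\ge\big(1-2r^2/\rho^2\big)\theta_s-H(\theta_s-\theta_{s+2T}).\end{aligned} \tag{7}$$

Since $\rho=2r$, this rearranges to

$$\theta_{s+2T}-2\delta\le\Big(1-\frac1{2H}\Big)(\theta_s-2\delta).$$

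Iterate this $\lfloor S/(2T)\rfloor\ge S/(10r^2)-1$ times. Monotonicity of $\theta$ and $e^{1/(2H)}\le2$ give (6). □

The next lemma turns total variation bounds into local ones. A bounded measurable function $u$ on $[0,R^2]\times\{v:d(x,v)\le3R\}$ is called *caloric* if

$$u(t,z)=\mathbb E_z\,u\big(t+(s\wedge\sigma),X_{s\wedge\sigma}\big)$$

whenever $t+s\le R^2$ and $d(x,z)+\rho\le3R$. Here $\sigma$ is the first time at which the process is at distance $\rho>0$ from $z$.

**Lemma 8.** *Let $d(x,x')\le R$, and let $\gamma_1,\gamma_2,\ldots>0$ have sum at most one. Every caloric $u$ with values in $[0,1]$ satisfies*

$$|u(0,x)-u(0,x')|\le\Omega_R:=\theta_{R^2}+2H\sum_{j\ge1}e^{-\gamma_j^22^j/H}\,\theta_{R^2/2^j}. \tag{8}$$

*Proof.* Let $t_j=R^2/2^j$. Let $U_j$ be the closed ball about $x$ of radius $(3-\gamma_1-\dots-\gamma_j)R\ge2R$. Define $v_j:\mathcal X\to[0,1]$ by $v_j=u(t_j,\cdot)$ on $U_j$. Outside $U_j$, set $v_0=0$ and $v_j=P_{t_j}v_{j-1}$ for $j\ge1$.

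For $j\ge1$, the function $g_j=v_j-P_{t_j}v_{j-1}$ vanishes outside $U_j$. For $z\in U_j$, apply the caloric property with $t=s=t_j$ and $\rho=\gamma_jR$. On $\{\sigma>t_j\}$, we have $X_{t_j}\in U_{j-1}$, so $u(2t_j,X_{t_j})=v_{j-1}(X_{t_j})$. By (2),

$$|g_j(z)|\le\mathbb P_z(\sigma\le t_j)\le He^{-\gamma_j^22^j/H}.$$

The same argument with $t=0$, $s=t_j$, and $\rho=R$ shows that $P_{t_j}v_j(z)\to u(0,z)$ for $z\in\{x,x'\}$.

Since $P_{t_j}v_j=P_{t_{j-1}}v_{j-1}+P_{t_j}g_j$, at both of these points

$$u(0,\cdot)=P_{t_0}v_0+\sum_{j\ge1}P_{t_j}g_j.$$

Subtract the two values and use $|P_tg(x)-P_tg(x')|\le\theta_t\operatorname{osc}g$. □

**Lemma 9.** *We have $\operatorname{err}(\mathcal D_R)\le5HR$. If $d(x,x')\le R$, then $\epsilon_{\mathcal D_R}(x,x')\le eH\,\Omega_R$ for every choice of $(\gamma_j)$ in Lemma 8.*

*Proof.* Integrating (2) gives $\mathbb E_v\,d(v,X_s)^2\le H^2s$. Since $\mathbb E\tau=20R^2$, the error bound follows.

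Given $x_t=v$, the record $(\hat y_t,\dots,\hat y_1)$ equals $(X_\tau,\dots,X_{\tau+t-1})$. Conditioning on $\tau$ and then averaging, we find that its density is

$$k(v,\hat y_t)\prod_{i=1}^{t-1}p_1(\hat y_{i+1},\hat y_i),\qquad k(v,z):=\mathbb E\,p_\tau(v,z). \tag{9}$$

The product does not depend on $v$. It therefore suffices to compare $k(x,z)$ and $k(x',z)$.

Fix $z$ and let $u(t,v)=\mathbb E\,p_{\tau-t}(v,z)$ for $0\le t\le R^2$. If $d(x,v)\le3R$, then $d(x,v)^2\le9R^2\le\tau-t$. By (1),

$$u(t,v)\le H\,\mathbb E\,p_{\tau+b}(x,z),\qquad b=9R^2-t.$$

The density of $\tau+b$ is at most $e^{b/(10R^2)}\le e$ times that of $\tau$. Hence $u(t,v)\le eH\,k(x,z)$ on this ball.

The Chapman–Kolmogorov equation gives $u(t,\cdot)=P_su(t+s,\cdot)$ on $\mathcal X$. By the strong Markov property, $u$ is caloric when $k(x,z)<\infty$. If $0<k(x,z)<\infty$, Lemma 8 applied to $u/(eHk(x,z))$ gives

$$k(x',z)\le(1+eH\,\Omega_R)\,k(x,z).$$

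This is trivial when $k(x,z)=\infty$, and it follows from the bound on $u$ when $k(x,z)=0$. As $\Omega_R$ is symmetric in $x,x'$, the reverse comparison holds too. □

*Proof of Theorem 2.* Let $N=R/r\ge1$ and $J=\lceil\log_2N\rceil$. Choose

$$\gamma_j=\frac{2^{-j/4}+2^{-|j-J|/4}}{17}.$$

These numbers sum to less than one. Lemma 7 with $s=0$ gives

$$\theta_{R^2/2^j}\le2\delta_{\mathcal G}+2e^{-cN^22^{-j}}.$$

Insert this into (8). Since $\gamma_j^22^j\ge2^{j/2}/289$, the terms containing $\delta_{\mathcal G}$ sum to at most $C\delta_{\mathcal G}$. For the remaining terms, there are two cases.

- If $j=J+i$ with $i\ge0$, then $\gamma_j^22^j\ge N2^{i/2}/289$.
- If $j=J-i$ with $i\ge1$, then $N^22^{-j}\ge N2^{i-1}$.

Together with the term $2e^{-cN^2}$ from $\theta_{R^2}$, they sum to at most $C\sum_{i\ge0}e^{-cN2^{i/2}}\le Ce^{-cN}$. Thus

$$\Omega_R\le C\big(\delta_{\mathcal G}(x,x')+e^{-cR/r}\big). \tag{10}$$

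Lemma 9 now gives (3) and the error bound. For the last claim, take $R$ to be a large constant multiple of $r\ln\frac1{\epsilon+\delta}$. □

*Proof of Theorem 3.* Extend $\psi$ by $1$ on $(0,1]$. Then $\psi(r)\le\kappa\psi(2r)$ for all $r>0$.

(a)⇒(b). Suppose that the mechanisms have error at most $Kr$ and leakage at most $K\psi(r)$, with $K\ge1$. Fix an integer $l\ge0$ such that

$$2\exp\big(-3\cdot4^l/(20HK^2)\big)\le\frac1{2\kappa}.$$

For $j\ge l$, apply Lemma 7 to the mechanism with parameter $2^{j-l}$, taking $s=4^j$ and $S=3\cdot4^j$. This gives

$$\Theta(4^{j+1})\le2K\psi(2^{j-l})+\frac{\Theta(4^j)}{2\kappa}.$$

So $b_j=\Theta(4^j)/\psi(2^j)$ satisfies $b_{j+1}\le2K\kappa^{l+1}+b_j/2$. Since $b_j\le\kappa^l$ for $j\le l$, we get $b_j\le4K\kappa^{l+1}$ for all $j$. Monotonicity extends the bound to all $r\ge1$, at the cost of a factor $\kappa$.

(b)⇒(c). With a constant $K\ge1$, the bound $\Theta(r^2)\le K\psi(r)$ holds for all $r>0$. Hence $\Theta(R^2/2^j)\le K\kappa^j\psi(R)$. For $\gamma_j=2^{-j/4}/6$, the series in (8) is then $O(\psi(R))$, and Lemma 9 applies.

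(c)⇒(a). This follows from $\delta_{\mathcal D_r}\le\epsilon_{\mathcal D_r}$ and $\operatorname{err}(\mathcal D_r)\le5Hr$. □

*Proof of Proposition 4.* Let $r=\operatorname{err}(\mathcal G)<\infty$. The derivation of (7) applies to every $\rho$, with the given $T$ and with $H_\rho$ in place of $H$. Letting $s\to\infty$ and then $\rho\to\infty$ gives $\delta_{\mathcal G}\ge\lim_s\theta_s$. Conversely, the fixed delay $\tau=s$ has finite error, and its leakage equals $\theta_s$ by (9). □

*Proof of Theorem 5.* Constants now depend only on $n$ and $\Lambda$, unless indicated. Besides Assumption 1, we use two classical facts.

First, by [14], [20],

$$p_t(x,z)+t\,|\partial_tp_t(x,z)|\le Ct^{-n/2}e^{-|x-z|^2/(Ct)}.$$

Consequently, $|LP_t\mathbf 1_A|\le C/t$, and the mean exit time from a ball of radius $\rho$ is at most $C\rho^2$.

Second, if $n=2$ and $Lh=0$, then $\rho^{-2/\sqrt\Lambda}\int_{|v-z|<\rho}\nabla h\cdot a\nabla h\,dv$ is nondecreasing in $\rho$ [21]. With the Caccioppoli and Morrey inequalities, this gives the Piccinini–Spagnolo estimate

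$$\omega(R)\le CR^{-1/\sqrt\Lambda}, \tag{11}$$

where $C$ stays bounded when $\Lambda$ does.

*Upper bounds.* Suppose that $\omega(\rho)\le K\rho^{-\beta}$ for all $\rho\ge1$, with $0<\beta\le1$. We claim that

$$\Theta(t)\le CKt^{-\beta/2}\quad\text{for all }t>0. \tag{12}$$

This is trivial for $t<1$. For $t=R^2\ge1$, we use the standard method of harmonic replacement. By translation, let $x=0$ and $x'\in B_1$. Let $u=P_{R^2}\mathbf 1_A$ and $J=\lfloor\log_2R\rfloor$.

For $0\le i\le J$, let $h_i$ solve $Lh_i=0$ inside $B_{2^i}$, with $h_i=u$ on the boundary. Dynkin's formula gives $|u-h_i|\le C4^i/R^2$ on that ball. On $B_1$, write

$$u=(u-h_0)+\sum_{i<J}(h_i-h_{i+1})+h_J.$$

Each $h_i-h_{i+1}$ solves the homogeneous equation in $B_{2^i}$ and is bounded there by $C4^i/R^2$. Also $0\le h_J\le1$. Therefore

$$\operatorname{osc}_{B_1}u\le\frac C{R^2}+\frac{CK}{R^2}\sum_{i<J}2^{(2-\beta)i}+K2^{-\beta J}\le CKR^{-\beta}.$$

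Taking the supremum over $A$ proves (12).

By Theorem 3 with $\psi(r)=r^{-\beta}$, a secret delay is purely $\epsilon$-private with error $O(\epsilon^{-1/\beta})$, uniformly in $a$. By (5), every $\beta<\alpha$ is admissible, with constants depending on $\beta$. For $n=2$, (11) allows $\beta=1/\sqrt\Lambda$.

*Lower bound in (i).* Let $r=E^*(\epsilon,\delta)+1$. Every plant in the class has a mechanism with error at most $r$ and with $\delta_{\mathcal G}\le2\epsilon$ on adjacent pairs.

By Itô's formula, a continuous $h:B_{3R}\to[0,1]$ with $Lh=0$ inside is a time-independent caloric function. Apply Lemma 8 and (10) with $x=0$ and $x'\in B_1$. Together with (5), this gives

$$(3R)^{-\alpha}\le\omega(3R)\le C\big(\epsilon+e^{-cR/r}\big)\qquad(R\ge r).$$

For small $\epsilon$, take $R=c^{-1}r\ln(1/\epsilon)$. Then $r\ge c\,\epsilon^{-1/\alpha}/\ln(1/\epsilon)$, which proves (i).

*Lower bound in (ii).* We use a smooth version of the radial example of Meyers [22]. Let $\beta=1/\sqrt\Lambda$, let $(\rho,\phi)$ be polar coordinates, and set

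$$g(\rho)=\frac{1+\beta\rho^2}{1+\rho^2}\in[\beta,1],\qquad a(x)=\frac g\beta\,I+\frac{(1-\beta)(1+g)}{\beta g\,(1+\rho^2)}\,xx^T.$$

The field $a$ is smooth with bounded derivatives. Its radial eigenvalue is $1/(\beta g)$ and its tangential eigenvalue is $g/\beta$. Both lie in $[1,\Lambda]$.

Let $f(\rho)=\rho(1+\rho^2)^{(\beta-1)/2}$, so that $\rho f'=gf$. The smooth function $h=f(\rho)\cos\phi$ satisfies

$$Lh=\Big[\frac1\rho\Big(\frac{\rho f'}{\beta g}\Big)'-\frac{gf}{\beta\rho^2}\Big]\cos\phi=0.$$

Take $x=(0,0)$ and $x'=(1,0)$. Then $h(x')-h(x)\ge1/\sqrt2$, while $|h|\le3R^\beta$ on $B_{3R}$. Apply Lemma 8 to $\frac12+h/(6R^\beta)$ with $\gamma_j=2^{-j/4}/6$. For $R\ge1$,

$$\frac{R^{-\beta}}9\le\theta_{R^2}+2H\sum_{j\ge1}e^{-2^{j/2}/(36H)}\,\theta_{R^2/2^j}.$$

By (11) and (12), $\theta_{R^2/2^j}\le C2^{j/2}R^{-\beta}$. So there is a constant $J$ such that the terms with $j>J$ total at most $R^{-\beta}/18$. The other terms total at most $2H(J+1)\theta_{R^2/2^J}$. Setting $R^2=2^Jt$, we obtain

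$$c\,t^{-\beta/2}\le\theta_t\le C\,t^{-\beta/2}\qquad(t\ge1). \tag{13}$$

Let $\mathcal G$ be $(\epsilon,\delta)$-private with finite error, and let $r=\max\{1,\operatorname{err}(\mathcal G)\}$. Lemma 7 with $S=s$ and (13) give, for integers $s\ge1$,

$$4\epsilon\ge2\delta_{\mathcal G}(x,x')\ge s^{-\beta/2}\big(c-Ce^{-s/(20Hr^2)}\big).$$

Choose $s=\lceil Kr^2\rceil$ with a large enough constant $K$. Then $\epsilon\ge c\,r^{-\beta}$, that is, $r\ge c\,\epsilon^{-\sqrt\Lambda}$. For small $\epsilon$ the right side exceeds one, so $r=\operatorname{err}(\mathcal G)$. □

*Proof of Corollary 6.* The closed loop has coefficient $a+qI=(1+q)a'$. As $a$ ranges over $\mathcal E(2,\Lambda)$, the field $a'$ ranges over all of $\mathcal E(2,\Lambda_q)$, where $\Lambda_q=(\Lambda+q)/(1+q)$. After rescaling time, we have the plant $a'$ with one report every $1+q$ time units.

Lemma 9 does not depend on the reporting period. Lemma 7 holds when $r^2\ge1+q$ and $s$ is a multiple of $1+q$. Indeed, in its proof we can take $T\in[4r^2,5r^2]$ to be such a multiple.

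The constants in the proof of Theorem 5(ii) are uniform over $\Lambda_q\in[1,\Lambda]$. That proof gives the upper bound directly. With $r=\max\{\sqrt{1+q},\operatorname{err}(\mathcal G)\}$, and with $s\in[Kr^2,(K+1)r^2]$ a multiple of $1+q$, it also gives

$$r\ge c\,\epsilon^{-\sqrt{\Lambda_q}}\ge c/\epsilon.$$

Since $\sqrt{1+q}\le\sqrt{2/\epsilon}<c/\epsilon$ for small $\epsilon$, this is a lower bound on the error.

Finally, the error is $O(1/\epsilon)$ exactly when $(\sqrt{\Lambda_q}-1)\ln(1/\epsilon)$ is bounded. The last claim follows from

$$\sqrt{\Lambda_q}-1=\frac{\Lambda-1}{(1+q)(\sqrt{\Lambda_q}+1)}.\qquad\square$$
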